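# A short convergence proof for the Quesada–Grossmann heat exchanger network algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Quesada and Grossmann (1992) state that their spatial branch and bound method either stops at a global optimum or produces bounds that converge to it. This note derives the result from one inequality: the gap of a subregion is at most a constant times the width removed by cutting it at the solution of its relaxation. Two conditions, implicit in the original argument, are assumed. Such cuts must recur along every infinite branch and, if the tolerance is zero, a subregion of least lower bound must be selected infinitely often. Two examples, with general linear constraints, show that the statement is false if either condition is dropped.

## Introduction

The main theorem of Quesada and Grossmann (1992), cited below as QG, is their Property 5 on convergence. Results of this kind are usually proved by extracting convergent subsequences of boxes and solutions, passing to the limit in the estimators, and checking that these are exact on the boundary of the limit box. The proof given here replaces those steps by keeping track of one number, the sum of the side lengths of the box. It covers both selection rules of QG and every choice of partition variable, and it uses none of their auxiliary results.

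The statement needs one clarification. The proof in QG treats the cuts as those of Al-Khayyal and Falk (1983), which pass through the solution of the relaxation. It also treats the bound of the current subregion as a bound for the whole problem. The printed algorithm guarantees neither, since it prefers to cut at the incumbent and searches depth first, and read literally it need not converge. Conditions (A) and (B) below supply what is missing.

## Mathematical model

Let $Q_i$ be the heat load and $T_i$ the driving force of exchanger $i$. The problem is

$$C^{\rm opt}=\min_{(Q,T)\in S} C(Q,T),\qquad C(Q,T)=\sum_{i=1}^n c_i\frac{Q_i}{T_i}+\sum_{i=1}^n d_iQ_i. \tag{P}$$

Here $S$ is the nonempty polytope of loads and driving forces allowed by the linear constraints. On $S$ we have $Q_i\ge0$ and $T_i\ge\tau$ for some $\tau\in(0,1]$. The heat transfer coefficients are absorbed in the costs $c_i>0$, and $d_i\ge0$.

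A *subregion* $\Omega$ is a box, given by an interval $[v^L,v^U]$ for each of the $3n$ variables $v=Q_i,T_i,A_i$, where $A_i$ stands for the scaled area. A point of $S$ belongs to $\Omega$ if it satisfies these bounds with $A_i=Q_i/T_i$. All subregions lie in an initial box $\Omega^0$ that contains $S$ and has $Q_i^L\ge 0$, $A_i^L\ge0$ and $T_i^L\ge\tau$. The *width* of a subregion is

$$W(\Omega)=\sum_v (v^U-v^L),\qquad W_0=W(\Omega^0).$$

## Motivating Example

Take an exchanger with $T=x$ and $Q=x-1$, where $1\le l\le x\le u$. Its area $(x-1)/x$ is concave, and exceeds its chord over $[l,u]$ by

$$\frac{(x-l)(u-x)}{x\,l\,u}\le\min(x-l,\;u-x).$$

A cut at $x$ therefore shortens the interval by at least the error at $x$, whichever part is kept. Hence the errors at successive cuts add up to at most $u-l$. The general proof is this observation with $W$ in place of the length.

## Convex underestimator problem

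Drop the index $i$, and let $e=Q/T-A$ be the error in the area. The four basic estimators of QG, of which the first two are those of McCormick (1983), rearrange to

$$Te\le (A-A^L)(T^U-T), \tag{1}$$

$$Te\le (A^U-A)(T-T^L), \tag{2}$$

$$e\le (Q-Q^L)\left(\frac1T-\frac1{T^U}\right), \tag{3}$$

$$e\le (Q^U-Q)\left(\frac1{T^L}-\frac1T\right). \tag{4}$$

The lower bound $C_L(\Omega)$ is the minimum of $\sum c_iA_i+\sum d_iQ_i$ over the points $(Q,T,A)\in\Omega$ that satisfy $(Q,T)\in S$ and (1)–(4) for every exchanger. It is $+\infty$ if there are no such points. The minimizer returned is called the *relaxed solution*.

QG add two variants of (3)–(4), which may be included or omitted here. One interchanges $A$ and $T$ when $A^L>0$. The other replaces $T^U$ or $T^L$ by a fixed positive affine function of $Q$ that bounds $T$ on $S$.

In every one of these constraints, the left side vanishes when $A=Q/T$. The right side is a product of two nonnegative factors, neither of which increases when the box shrinks. Therefore

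$$0\le C_L(\Omega)\le C(p)\quad\text{for every point $p$ of $S$ in }\Omega, \tag{5}$$

$$C_L(\Omega')\ge C_L(\Omega)\quad\text{whenever }\Omega'\subseteq\Omega. \tag{6}$$

## Partitioning Scheme

A *cut* divides a subregion into two children by splitting the interval of one variable. Fix $\delta\in(0,1]$. A cut is called *regular* if it splits one of $Q_j,T_j,A_j$ at its value in the relaxed solution, and the errors at that solution satisfy

$$c_je_j\ge\delta\max_i c_ie_i .$$

This is Rule 2 of QG, and it is their Rule 1 when $\delta=1$. Using other fixed positive weights in the rule only changes $\delta$.

QG first look for an inexact exchanger with a variable whose value at the incumbent is interior to its interval, and cut at that value. If there is none, they make a regular cut. In what follows, the cuts that are not regular may be arbitrary.

## Algorithm

Fix a tolerance $\varepsilon\in[0,1)$. The *incumbent* is the best feasible point evaluated so far, and $C^*$ is its cost. Every relaxed solution is evaluated. Other feasible points, such as those from local searches, may be evaluated too.

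**Step 0.** Compute $\Omega^0$ by linear programming, and evaluate the feasible points obtained.

**Step 1.** Solve the underestimator problem on $\Omega^0$, and start a list $F$ with $\Omega^0$.

**Step 2.** Delete from $F$ every $\Omega$ with $C_L(\Omega)\ge(1-\varepsilon)C^*$. Stop if $F$ is empty.

**Step 3.** Remove a subregion from $F$ and cut it. The bounds of each child may be tightened in any way that loses none of its points of $S$.

**Step 4.** Solve the underestimator problem on both children, append them to $F$, and return to Step 2.

In the version printed in QG, Step 3 takes the last subregion in $F$ and tightens the bounds of the exchanger that was cut. Step 4 puts the child with the smaller bound last.

A *branch* is a sequence of subregions, each a child of the one before. The two conditions are as follows.

**(A)** Every infinite branch contains infinitely many regular cuts.

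**(B)** If the run is infinite, Step 3 infinitely often takes a subregion of least $C_L$ in $F$.

The cutting rule of QG satisfies (A) in every run in which the incumbent changes finitely often. Indeed, a value at which an interval has been cut is never again interior to it, so one incumbent causes at most $3n$ cuts on a branch. In general, (A) is enforced by any cap on the number of consecutive cuts at incumbents along a branch.

## Convergence

Cutting at the relaxed solution goes back to Falk and Soland (1969). Limit arguments for bilinear and polynomial programs were given by Al-Khayyal and Falk (1983), Sherali and Alameddine (1992) and Sherali and Tuncbilek (1992). Writing estimators as products of slacks, as in (1)–(4), is the device of the last two papers.

The closest precedent that I know is the theory of rectangular subdivisions in Horst and Tuy (1996) and Tuy (1998). It contains the idea that nested cuts cannot stay far from both ends of their intervals, and it concludes by compactness and continuity. Condition (B) is the bound improving selection of that theory, and the way it is used below is standard. Shectman and Sahinidis (1998) combine cuts at the incumbent with exhaustive partitioning, which plays the part of (A). The simplification here is that inequality (7) replaces both the subdivision lemma and the passage to the limit.

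The *gap* of a subregion that is cut is $G(\Omega)=C^*-C_L(\Omega)$, with $C^*$ taken when $\Omega$ is selected. By Step 2, $G(\Omega)>\varepsilon C^*\ge0$. Put

$$K=\frac{nW_0}{\delta\tau^2}\max_i c_i .$$

**Property 1.** *If $\Omega'$ is either child of $\Omega$ under a regular cut, then*

$$G(\Omega)\le K\,\bigl(W(\Omega)-W(\Omega')\bigr). \tag{7}$$

*Proof.* All quantities are taken at the relaxed solution of $\Omega$. That solution has been evaluated, so

$$G(\Omega)\le C(Q,T)-C_L(\Omega)=\sum_i c_ie_i\le\frac n\delta\,c_je_j .$$

Exchanger $j$ has six slacks, namely $v-v^L$ and $v^U-v$ for $v=Q_j,T_j,A_j$, and each is at most $W_0$. Driving forces are at least $\tau$, and $\tau\le1$. So each of (1)–(4) bounds $e_j$ by $\tau^{-2}$ times a product of two slacks. All six slacks occur in these products, and hence

$$e_j\le \frac{W_0}{\tau^2}\,s\qquad\text{for each of the six slacks } s.$$

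In passing to $\Omega'$, the cut shortens one interval by one of these slacks, and no interval grows. For that slack, $s\le W(\Omega)-W(\Omega')$. ∎

Call a subregion a *leaf* if it has not been cut, whether or not it has been deleted. Just before the $k$th cut, let $L_k$ be the least $C_L$ over the leaves, and let $C^*_k$ be the cost of the incumbent.

**Property 2 (Property 5 of QG).** *Assume (A), and if $\varepsilon=0$ assume also (B). Then one of the following holds.*

*(i) The algorithm stops after finitely many cuts, with $(1-\varepsilon)C^*\le C^{\rm opt}\le C^*$. For $\varepsilon=0$ the incumbent is thus a global optimum.*

*(ii) The run is infinite, and the bounds $L_k\le C^{\rm opt}\le C_k^*$ both converge to $C^{\rm opt}$.*

*If $\varepsilon>0$ and $C^{\rm opt}>0$, then (i) holds.*

*Proof.* The leaves always cover $S$, so by (5) some leaf has $C_L\le C^{\rm opt}$. Since $C^*$ never increases, a deleted leaf continues to satisfy $C_L\ge(1-\varepsilon)C^*$. If the algorithm stops, every leaf has been deleted, and (i) follows.

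Suppose that the run is infinite. Then $0\le L_k\le C^{\rm opt}\le C_k^*$ for all $k$. Let $G_k$ be the gap at the $k$th cut. We claim that $G_k\to0$.

Otherwise, for some $\eta>0$, infinitely many subregions have gap at least $\eta$. By (6), and because $C^*$ never increases, so do all their ancestors. These subregions thus form an infinite binary tree, which contains an infinite branch (König's lemma: always move to a child with infinitely many descendants in the tree). Along this branch $W$ never increases, and by (A) and (7) it falls infinitely often by at least $\eta/K$. This is impossible, since $W\ge0$.

If $\varepsilon>0$, then $\varepsilon C_k^*<G_k$ gives $C_k^*\to0$. Thus $L_k=C^{\rm opt}=0$, which proves both (ii) and the last assertion.

If $\varepsilon=0$, the deleted leaves have larger bounds than those in $F$. Hence $C_k^*-L_k=G_k$ at the infinitely many iterations given by (B). By (6), $C_k^*-L_k$ is nonincreasing, so it tends to $0$. This proves (ii). ∎

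**Corollary 1.** *On any branch, the gap at the $r$th regular cut is at most $KW_0/r$.*

*Proof.* By (7), the gaps at the regular cuts of the branch sum to at most $KW_0$. They are nonincreasing. ∎

## Examples

The examples are not needed for the proof. They show that the algorithm as printed in QG can fail without (A) or without (B). Both are instances of (P) with general linear constraints, and I do not claim that they arise from a flowsheet. The optional projections and local searches are omitted, and ties are resolved as indicated.

Each term $(x-1)/x$ is an exchanger as in the Motivating Example. With tight bounds on $[l,u]$, inequality (1) says that $A$ lies on or above the chord, whose slope is $1/(lu)$. The chord satisfies the other estimators, since they are convex and hold at its ends. So the relaxation replaces the term by its chord. The terms $t=t/1$ and $1/x$ are exchangers with constant driving force or constant load, and (3) represents them exactly.

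### Example 1: failure without (A)

Let $\rho(s)=\max(6-2s,\,4-s)$ and

$$h(x,y)=\rho(x)+\rho(y)+\max(x+y-8,\;3|x-y|).$$

This function is convex and piecewise linear, and $0\le h\le15$ on $[1,5]^2$. Consider

$$\min\ 20\frac{x-1}{x}+20\frac{y-1}{y}+3t,\qquad 1\le x,y\le5,\quad h(x,y)\le t\le20 .$$

The function $20(s-1)/s+3\rho(s)$ is concave on $[1,2]$ and on $[2,5]$. Its values at $1,2,5$ are $12,16,13$. Hence $C^{\rm opt}=24$, attained at $(1,1,8)$.

On a rectangle in $(x,y)$, the relaxation minimizes a constant plus $\alpha x+\beta y+3h(x,y)$, where $\alpha,\beta>0$ are the weighted chord slopes. Two kinds of rectangle occur.

* **Large rectangles** $[1,a]\times[1,b]$, with $a,b\in(4,5]$. Here $\alpha,\beta\in[4,5)$. Thus $\alpha x+3\rho(x)$ and $\beta y+3\rho(y)$ are minimized only at $x=y=2$, where the last term of $h$ vanishes. The relaxed solution is $(2,2,4)$, its true cost is $32$, and $C_L=\alpha+\beta+12<22$.

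* **Strips** $[a',a]\times[1,b]$, with $4<a'<a\le5$ and $a'\le b\le5$. Fix $x$. The slopes of $\beta y+3\rho(y)$ lie in $[-2,2]$. The last term of $3h$ has slope $-9$ in $y$ below $(x+4)/2$, and slope at least $3$ above it. So the best $y$ is $(x+4)/2$, where $h=0$, and then the best $x$ is $a'$. The relaxed solution is $(a',(a'+4)/2,0)$, and $C_L\ge15+12=27$.

Put $s_k=4+2^{-k}$. In Step 0, let the minimization of $t$ return $(s_1,s_0,0)$, and let the other linear programs return points with $t=20$. The following then holds for $k=0$:

> Up to interchanging $x$ and $y$, the selected subregion is $[1,a]\times[1,s_k]$ with $s_{k+1}<a\le 5$, and the incumbent is $(s_{k+1},s_k,0)$.

In this situation the variables of the second exchanger are at their bounds in the incumbent, and the third exchanger is exact. The rule of QG therefore cuts at $x=s_{k+1}$. The strip yields the better incumbent $(s_{k+1},s_{k+2},0)$. The large child has the least bound in $F$ and is selected next, so the situation recurs with $k+1$.

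The incumbent costs $40-20/s_k-20/s_{k+1}$ lie between $30$ and $32$. For $\varepsilon\le1/4$ the large child is therefore never deleted, and the run is infinite. Condition (B) holds, yet $L_k\to22$ and $C_k^*\to30$, while $C^{\rm opt}=24$.

### Example 2: failure without (B)

Take $\varepsilon=0$ and consider

$$\min\ 20\frac{x-1}{x}+\frac{20}{x}+20\frac{y-1}{y}+9t,\qquad 1\le x\le5,\quad x\le y\le10,\quad |y-2|\le t\le8 .$$

The first two terms add up to $20$. The point $(1,1,1)$ costs $29$. Every point with $y\ge2$ costs at least $30$, with equality on the segment $\sigma=\{(x,2,0):1\le x\le2\}$. In Step 0, let the minimization of $t$ return $(1,2,0)$, and let the other linear programs return points with $t=8$. Then $C^*=30$.

For $y$ in $[1,10]$, $[1,2]$ and $[2,10]$, the weighted chord slope $\beta$ in $y$ is $2$, $10$ and $1$ respectively. The relaxed terms in $x$ satisfy

$$4(x-1)+20/x\ge16-x\ge16-y,$$

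with equality throughout only at $x=y=2$. Since $|\beta-1|\le9$, the relaxed solution is $(2,2,0)$ in all three cases. At the root, the weighted errors are $6$ for $x$ and $8$ for $y$, so Rule 1 leads to a cut at $y=2$. Both children have $C_L=24$. Let the child with $y\ge2$ be placed last.

The leaves inside this child are finite in number and cover $\sigma$, so one of them contains two points of $\sigma$. At their midpoint, give the first exchanger the average of its two areas, and give the others their exact areas. This satisfies the convex estimators, and by strict concavity its relaxed cost is below $30$. That leaf is therefore still in $F$.

Consequently the depth first search never stops and never returns to the child with $y\le2$. The incumbent never changes, so (A) holds. Nevertheless $C^*_k=30>C^{\rm opt}$ for all $k$.

## Conclusions

Under (A), and under (B) when the tolerance is zero, the algorithm converges because each regular cut removes an amount of width at least proportional to the gap. The boxes need not shrink to points, so the rule of QG for alternating the partition variable is not needed. Neither are their comparisons between estimators or their case analysis on the boundary. The examples show that neither condition can be omitted for problem (P).

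## References

Al-Khayyal, F.A. and Falk, J.E. (1983) Jointly constrained biconvex programming. *Mathematics of Operations Research* 8, 273–286.

Falk, J.E. and Soland, R.M. (1969) An algorithm for separable nonconvex programming problems. *Management Science* 15, 550–569.

Horst, R. and Tuy, H. (1996) *Global Optimization: Deterministic Approaches*, 3rd edition. Springer.

McCormick, G.P. (1983) *Nonlinear Programming*. John Wiley & Sons.

Quesada, I. and Grossmann, I.E. (1992) A global optimization algorithm for heat exchanger networks. Report EDRC 06-138-92, Carnegie Mellon University.

Shectman, J.P. and Sahinidis, N.V. (1998) A finite algorithm for global minimization of separable concave programs. *Journal of Global Optimization* 12, 1–36.

Sherali, H.D. and Alameddine, A. (1992) A new reformulation-linearization technique for bilinear programming problems. *Journal of Global Optimization* 2, 379–410.

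Sherali, H.D. and Tuncbilek, C.H. (1992) A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique. *Journal of Global Optimization* 2, 101–112.

Tuy, H. (1998) *Convex Analysis and Global Optimization*. Kluwer.
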